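# On the iteration complexity and the optimal relaxation parameter of relaxed greedy row and column methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed greedy deterministic row (RGDR) and column (RGDC) methods, which include the fast deterministic block Kaczmarz method, update every index whose residual exceeds a threshold. Their published estimates guarantee in advance only the rate of a single-row method, and the best relaxation parameter is unknown. We prove that a small random perturbation of the threshold accelerates these methods by almost the full restricted isometry order of the matrix. For matrices with random singular vectors, the iteration count then nearly matches that of steepest descent for every right-hand side, with only a subpolynomial dependence on the dimension. No prescribed sequence of parameters bounded away from zero has the same guarantee under restricted isometry. For the unperturbed RGDR method on tall Gaussian matrices, we determine the exact number of iterations and the block sizes. The optimal relaxation parameter is asymptotic to $\log(m/n)/\log m$.

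## 1. Introduction

This paper concerns row and column iterations for the linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad m\ge n. \tag{1.1}$$
The Kaczmarz and coordinate descent methods are Petrov–Galerkin iterations that use one row or one column per step. With random indices [11, 16], they reduce the error by a factor $\varepsilon$ in $O(K\log(1/\varepsilon))$ steps, where
$$K=\|A\|_F^2/\sigma_{\min}^2(A)\ \ge\ \operatorname{rank}A .$$

Bai and Wu [1, 2] restricted the choice to indices whose loss exceeds a convex combination of the largest and the mean loss. The weight $\theta$ of the largest loss is the relaxation parameter. Block methods use all indices above such a threshold at once. Examples are the greedy block Kaczmarz (GBK) method [14], the fast deterministic block Kaczmarz (FDBK) method [6], its variants in [19], and the RGDR and RGDC methods of Wu, Cui and Zuo [18].

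These methods are much faster than their theory predicts. In [18], FDBK solves a $10000\times300$ Gaussian system to four digits in 23 iterations. The known estimates depend on the blocks that happen to be selected, and a block may be a single index. What they guarantee in advance for this example is about 8000 iterations. Wu, Cui and Zuo also observed that the speed depends strongly on $\theta$, and they left its optimal value as an open problem.

We prove three results.

- If the threshold is lowered by a small random relative amount, which we call *dithering*, then $K$ can be replaced by almost $K/\nu$, where $\nu$ is a restricted isometry order (Theorem 3.1). For both test families of [18], this replaces $K$ by the squared condition number, up to subpolynomial factors (Corollary 3.5).
- Without dithering, order $n$ iterations may be needed even when the condition number is any fixed number above one (Theorem 3.6).
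- On tall Gaussian systems, the original RGDR method runs in cycles whose length and block sizes we determine (Theorem 4.1). This identifies the optimal $\theta$ (Theorem 4.3).

Block speed-ups are known for randomly sampled blocks of prescribed size [12, 13]. For greedy selection of a single Gaussian row, a logarithmic gain is studied in [9]. Threshold selection also appears in sparse recovery [4, 8]. The use of restricted isometry to bound the size of an index set by an energy is familiar from the analysis of matching pursuit [7]. We borrow the viewpoint of smoothed analysis from [15], exponential perturbations from online learning [10], and the gradual exposure of a random matrix from the analysis of message passing [3]. The main new ingredient is an analysis of whole runs of steps: small blocks cannot keep the threshold above its earlier value for long.

Section 2 recalls RGDR and RGDC. Section 3 analyzes the dithered methods, and Section 4 treats the relaxation parameter. Section 5 compares the results with the published experiments.

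**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest nonzero singular value, and $\kappa=\sigma_{\max}(A)/\sigma_{\min}(A)$. The vector $r_S$ agrees with $r$ on $S$ and vanishes elsewhere, and $H_{SS}$ is a principal submatrix. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants.

## 2. The relaxed greedy deterministic row and column methods

The two methods can be written in one form, with the following notation.

| | $H$ | order $N$ | $r^{(k)}$ | squared error $\mathcal E_k$ |
|---|---|---|---|---|
| RGDR | $AA^T$ | $m$ | $b-Ax^{(k)}$ | $\Vert x^{(k)}-A^\dagger b\Vert^2$ |
| RGDC | $A^TA$ | $n$ | $A^T(b-Ax^{(k)})$ | $\Vert Ax^{(k)}-AA^\dagger b\Vert^2$ |

For RGDR we assume that (1.1) is consistent and that $x^{(0)}$ lies in the range of $A^T$. We assume that $H_{ii}>0$ and $N\ge16$, and we scale the system so that $\operatorname{tr}H=N$. In both cases $r^{(k)}$ lies in the range of $H$, and $\mathcal E_k=r^{(k)T}H^\dagger r^{(k)}$. Hence the losses $\psi_i^{(k)}=(r_i^{(k)})^2/H_{ii}$ satisfy
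$$\max_i\psi_i^{(k)}\le\mathcal E_k\le \frac KN\|r^{(k)}\|^2. \tag{2.1}$$

**The RGDR and RGDC methods** [18]. *Given $\theta\in[0,1]$, for $k=0,1,2,\dots$ compute*
$$\hat t_k=\theta\max_i\psi_i^{(k)}+(1-\theta)\|r^{(k)}\|^2/N \tag{2.2}$$
*and put $t_k=\hat t_k$. Set*
$$U_k=\{i:\psi_i^{(k)}\ge t_k\},\qquad \eta_k=r^{(k)}_{U_k},\qquad \alpha_k=\frac{\|\eta_k\|^2}{\eta_k^TH\eta_k}.$$
*Add $\alpha_kA^T\eta_k$ (RGDR) or $\alpha_k\eta_k$ (RGDC) to $x^{(k)}$.*

FDBK is RGDR with $\theta=1/2$. For both methods,
$$r^{(k+1)}=r^{(k)}-\alpha_kH\eta_k,\qquad \mathcal E_k-\mathcal E_{k+1}=\alpha_k\|\eta_k\|^2. \tag{2.3}$$
The known estimate is the following.

**Theorem 2.1** ([18, Theorems 3.1 and 3.2]). *For $k\ge1$,*
$$\mathcal E_{k+1}\le\left[1-\left(\frac{\theta N}{\sum_{i:\,r_i^{(k)}\ne0}H_{ii}}+1-\theta\right)\frac{\operatorname{tr}H_{U_kU_k}}{K\,\|H_{U_kU_k}\|}\right]\mathcal E_k .$$

For $0<\varepsilon\le1/2$, let
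$$T=\min\{k:\mathcal E_k\le\varepsilon^2\mathcal E_0\}.$$
A weighted mean of the losses over $U_k$ is at least their weighted mean over all indices. Thus, for any thresholds $0<t_k\le\max_i\psi_i^{(k)}$,
$$\mathcal E_k-\mathcal E_{k+1}\ge\frac{\|\eta_k\|^2}{\operatorname{tr}H_{U_kU_k}}\ge\frac{\|r^{(k)}\|^2}{N}\ge\frac{\mathcal E_k}{K},\qquad\text{so}\qquad T\le\lceil2K\log(1/\varepsilon)\rceil. \tag{2.4}$$
Without information on $U_k$, Theorem 2.1 gives essentially nothing more.

## 3. The dithered row and column methods

### 3.1. The methods

**The dithered RGDR and RGDC methods.** *Fix $\beta\in(0,1]$. Run the methods of Section 2 with*
$$t_k=e^{-\beta\xi_k}\,\hat t_k,$$
*where $\xi_0,\xi_1,\dots$ are independent exponential random variables of mean one.*

The threshold changes by a relative amount of about $\beta$, at a cost of $O(1)$ operations per step. The analysis uses only that $\hat t_k$ is determined by the past and that $0<\hat t_k\le\max_i\psi_i^{(k)}$. It therefore covers every constant or varying $\theta$.

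### 3.2. Convergence analyses

Define the restricted isometry constants
$$\delta_s=\max_{|S|\le s}\|H_{SS}-I\|,$$
and write $\Lambda=(C\beta^{-1}\log N)^{C\log\log N}$. For fixed $\beta$, and also for $\beta=1/\log N$, we have $\Lambda=e^{O((\log\log N)^2)}=N^{o(1)}$.

**Theorem 3.1.** *For every right-hand side and initial vector as in Section 2, the dithered methods satisfy the following bounds.*

(i) *Let $0<\gamma\le1/2$, and let $\nu\le N$ be a positive integer with $\delta_{2\nu}\le(\gamma\beta/14)^{1/\gamma}$. Then*
$$\mathbb ET\le\frac C\beta\,\frac{K}{\nu^{1-\gamma}}\,\log(2K)\log\frac1\varepsilon .$$

(ii) *Let $0<\nu_0\le N$, and suppose that $\delta_s\le\sqrt{s/\nu_0}$ for all integers $1\le s\le\nu_0$. Then*
$$\mathbb ET\le\Lambda\,\frac K{\nu_0}\,\log(2K)\log\frac1\varepsilon .$$

The methods do not need to know $\nu$ or $\nu_0$.

The proof uses three lemmas. Define the *weight* of step $k$ by $\omega_k=\|\eta_k\|^2/t_k$. The selection rule gives
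$$\omega_k\ge(1-\delta_1)|U_k|,\qquad \|r^{(k)}\|^2\le\|\eta_k\|^2+Nt_k. \tag{3.1}$$
Given $\nu$, call step $k$ *light* if $\omega_k\le\nu/2$, and *heavy* otherwise.

**Lemma 3.2.** *If $\nu\le N$ and $\delta_\nu\le1/40$, then every heavy step satisfies $\mathcal E_{k+1}\le(1-\nu/(5K))\mathcal E_k$.*

*Proof.* Put $\delta=\delta_\nu$ and omit the index $k$. If $|U|\le\nu$, then $\alpha\ge1/(1+\delta)$, and (3.1) gives $\|r\|^2\le(3N/\nu)\|\eta\|^2$.

If $|U|>\nu$, split $U$ into at most $2|U|/\nu$ sets of size at most $\nu$. The Cauchy–Schwarz inequality gives $\alpha\ge\nu/(2(1+\delta)|U|)$. Also, (3.1) gives $\|r\|^2\le2.1(N/|U|)\|\eta\|^2$.

In both cases $\alpha\|\eta\|^2\ge\nu\|r\|^2/(5N)$. Now apply (2.1) and (2.3). ∎

For $k<T$, let $k^+$ be the first index $l$ with $k<l<T$ and $t_l<e^{\beta/2}t_k$. Put $k^+=T$ if there is none. The next lemma is deterministic. It says that all the steps between $k$ and $k^+$ together are much smaller than step $k$.

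**Lemma 3.3.** *Let $s$ be a positive integer with $\delta:=\delta_{2s}\le\beta/40$. If $\omega_k\le s/2$, then*
$$\sum_{k<j<k^+}\|\eta_j\|^2\le\Big(\frac{14\delta}\beta\Big)^2\|\eta_k\|^2 .$$

*Proof.* Scale the residual so that $t_k=1$. By (3.1), $|U_k|\le s$, so $1-\delta\le\alpha_k^{-1}\le1+\delta$. Write
$$r:=r^{(k+1)}=(r^{(k)}-\eta_k)+(I-\alpha_kH)\eta_k.$$
The entries of the first term have modulus at most $\sqrt{1+\delta}$. For $|S|\le s$, restricted isometry on $S\cup U_k$ therefore gives
$$\|r_S\|\le\sqrt{(1+\delta)|S|}+\frac{2\delta}{1-\delta}\|\eta_k\|. \tag{3.2}$$

Take $k<l<k^+$, and put
$$S=\bigcup_{j=k+1}^lU_j,\qquad Y^2=\sum_{j=k+1}^l\|\eta_j\|^2.$$
Suppose first that $|S|\le s$. Each index of $S$ was selected at a threshold of at least $e^{\beta/2}$. Hence
$$Y^2\ge e^{\beta/2}(1-\delta)|S|. \tag{3.3}$$
Moreover, $r^{(l+1)}=r-Hd$ for a vector $d$ supported on $S$. By (2.3),
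$$\frac{Y^2}{1+\delta}\le\mathcal E_{k+1}-\mathcal E_{l+1}=2d^Tr-d^THd\le\frac{\|r_S\|^2}{1-\delta}.$$
Insert (3.2) and (3.3), and use $\sqrt{(1-\delta)/(1+\delta)}\ge1-\delta$. This yields
$$\big((1-\delta)^2-e^{-\beta/4}\big)Y\le2\delta\|\eta_k\|.$$
Since $(1-\delta)^2\ge1-\beta/20$ and $e^{-\beta/4}\le1-\beta/5$, we obtain $Y\le(14\delta/\beta)\|\eta_k\|$.

It remains to exclude $|S|>s$. At the first $l$ where this occurs, replace $U_l$ by a subset, or omit step $l$, so that the union has exactly $s$ elements. The preceding argument applies to the modified sequence of line searches. It gives
$$(1-\delta)s\le Y^2\le(14/40)^2s/2,$$
which is impossible. ∎

Define the *children* of step $k$ to be those terms of the sequence $k_1=k+1$, $k_{i+1}=k_i^+$ that are smaller than $k^+$. A child has $t_{k_i}\ge e^{\beta/2}t_k$, so $k_i^+\le k^+$. Consequently
$$k^+-k=1+\sum_{\text{children}}(k_i^+-k_i). \tag{3.4}$$
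Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_k$. The conditional statements below hold for each $k$ on the event $k<T$, and hence also at stopping times. All sums are finite by (2.4).

**Lemma 3.4.** *There is an $\mathcal F_{k^+}$-measurable variable $D_k\le3\beta/2$ such that*
$$\mathbb E[D_k\mid\mathcal F_k]\ge\beta/3,\qquad \log t_{k^+}\le\log t_k-D_k\quad\text{if }k^+<T. \tag{3.5}$$
*Furthermore, for $0<\gamma\le1/2$,*
$$\mathbb E\Big[\sum_{\text{children}}(t_k/t_{k_i})^\gamma\ \Big|\ \mathcal F_k\Big]\le\frac6{\gamma\beta}. \tag{3.6}$$

*Proof.* For $k<l<T$, put
$$c_l=\max\{0,\ \beta^{-1}\log(\hat t_l/t_k)-1/2\},$$
and put $c_T=0$. The number $c_l$ is determined before $\xi_l$ is drawn. Almost surely, $k^+$ is the first $l>k$ with $\xi_l>c_l$. By the memoryless property, $\zeta=\xi_{k^+}-c_{k^+}$ is exponential with mean one, conditionally on $\mathcal F_k$. If $k^+<T$, then
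$$\log t_{k^+}\le\log t_k+\beta/2-\beta\zeta.$$
Take $D_k=\beta(\min\{\zeta,2\}-1/2)$. Its conditional mean is $(1/2-e^{-2})\beta\ge\beta/3$, which proves (3.5).

For a child, put $h_i=\log(t_{k_i}/t_k)\ge\beta/2$. The function $V(h)=2-e^{-\gamma h}$ is increasing and concave, and it is nonnegative for $h\ge-\beta$. Let $Z_i=V(h_i)$ if the $i$th child exists, and $Z_i=0$ otherwise.

When the $i$th child exists, $h_i-D_{k_i}\ge-\beta$. Hence $Z_{i+1}\le V(h_i-D_{k_i})$, whether or not there is another child. Concavity gives
$$\mathbb E[Z_{i+1}\mid\mathcal F_{k_i}]\le Z_i-\tfrac13\gamma\beta e^{-\gamma h_i}.$$
Summing over $i$ and using $0\le Z_i\le2$ proves (3.6). ∎

*Proof of Theorem 3.1.* In case (ii), put $\nu=\lfloor\beta^2\nu_0/3200\rfloor$. If $\nu=0$, the claim follows from (2.4). Otherwise $\delta_{2\nu}\le\beta/40$ in both cases. All weights then exceed $1/2$, and $\nu\le\operatorname{rank}H\le K$.

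*Step 1: a bound $F$ for $\mathbb E[k^+-k\mid\mathcal F_k]$ at light steps.*

In case (i), let $\mu=(14\delta_{2\nu}/\beta)^2$. Then $\mu<1/2$, and
$$\mu^\gamma\le(14/\beta)(\gamma\beta/14)^2\le\gamma\beta/12.$$
By Lemma 3.3, each child is light and satisfies $\omega_{k_i}\le\mu\,\omega_k\,t_k/t_{k_i}$. We claim that
$$\mathbb E[k^+-k\mid\mathcal F_k]\le2(2\omega_k)^\gamma.$$
Use induction on $\lfloor\log_2(2\omega_k)\rfloor$, a nonnegative integer that decreases from a step to its children. By (3.4) and (3.6), the expectation is at most
$$1+2(2\omega_k)^\gamma\mu^\gamma\frac6{\gamma\beta}\le1+(2\omega_k)^\gamma\le2(2\omega_k)^\gamma.$$
Thus we may take $F=2\nu^\gamma$.

In case (ii), apply Lemma 3.3 with $s=\lceil2\omega_k\rceil\le\min\{\nu,4\omega_k\}$. We have
$$(14\delta_{2s}/\beta)^2\le\frac{1568\,\omega_k}{\beta^2\nu_0}\le\frac{\omega_k}\nu.$$
Each child therefore satisfies
$$\omega_{k_i}/\nu\le(\omega_k/\nu)^2,\qquad t_{k_i}/t_k\le\nu.$$
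By the first inequality, a descendant in generation $j$ has weight at most $\nu2^{-2^j}$. So there are at most $\log_2\log_2(2\nu)$ generations. By the second inequality and (3.6) with $\gamma=1/(2+\log\nu)$, each step has at most $17(2+\log\nu)/\beta$ children in conditional expectation. By (3.4), we may take
$$F=\big(1+17(2+\log\nu)/\beta\big)^{\log_2\log_2(2\nu)}.$$

*Step 2: the whole iteration.*

Put $l_0=0$. While $l_i<T$, put $l_{i+1}=l_i^+$ if step $l_i$ is light, and $l_{i+1}=l_i+1$ if it is heavy. By Lemma 3.2, the number of heavy steps is at most
$$B=\lceil10(K/\nu)\log(1/\varepsilon)\rceil.$$
Let $M$ be the number of light steps among the $l_i$. Step 1 gives $\mathbb ET\le B+F\,\mathbb EM$.

To bound $\mathbb EM$, define
$$W_i=\log\max\Big\{t_{l_i},\frac{\mathcal E_{l_i}}{2e^2K}\Big\}\quad\text{if }l_i<T,\qquad W_i=\log\frac{\varepsilon^2\mathcal E_0}{2e^2K}\quad\text{if }l_i=T.$$
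At a light step, (2.1) and (3.1) give $\mathcal E_{l_i}\le2Kt_{l_i}$, so $W_i=\log t_{l_i}$. Since the error decreases, (3.5) gives
$$W_{i+1}\le\max\{W_i-D_{l_i},\,W_i-2\}=W_i-D_{l_i}.$$
At a heavy step, (2.1) gives $W_{i+1}\le\log\mathcal E_{l_i}\le W_i+\log(2e^2K)$. Finally, $W_0\le\log\mathcal E_0$. Summing and taking expectations, we obtain
$$\frac\beta3\,\mathbb EM\le2\log\frac1\varepsilon+(B+1)\log(2e^2K).$$
Hence $\mathbb ET\le C\beta^{-1}F(K/\nu)\log(2K)\log(1/\varepsilon)$. Inserting the two values of $F$ proves both claims. ∎

The next result applies whenever $H$ and $OHO^T$ have the same distribution for every orthogonal $O$. This includes Gaussian matrices $A$, and matrices with arbitrary singular values and uniformly random singular vectors. These are the two test families of [18].

**Corollary 3.5.** *Suppose that the distribution of $H$ is orthogonally invariant. With probability at least $1-1/N$ over $A$, the dithered methods satisfy*
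$$\mathbb ET\le\Lambda\,\kappa^2\log(2\kappa)\log(1/\varepsilon)$$
*simultaneously for all $b$, $x^{(0)}$, $\theta$, $\beta$ and $\varepsilon$.*

*Proof.* Condition on the eigenvalues $\lambda_j$ of $H$, and put $R=N/\|H\|=K/\kappa^2\le N$. For a unit vector $u$, the variable $u^THu$ is distributed as $\sum\lambda_jg_j^2/\sum g_j^2$, with independent standard normal $g_j$. Bernstein's inequality, applied to the numerator and the denominator, gives
$$\mathbb P(|u^THu-1|>x)\le4e^{-cx^2R}\qquad(0<x\le1).$$
Taking a $1/4$-net of the unit sphere on each support of size $s$ [17], we obtain
$$\mathbb P(\delta_s>x)\le4(9N)^se^{-cx^2R/4}.$$
Let $\nu_0=c'R/\log N$ with $c'$ sufficiently small. Then $\mathbb P(\delta_s>\sqrt{s/\nu_0})\le N^{-2s}$ for $s\le\nu_0$. Sum over $s$ and apply Theorem 3.1(ii). Since $K\le N\kappa^2$, the remaining powers of $\log N$ are absorbed in $\Lambda$. ∎

### 3.3. The need for dithering

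**Theorem 3.6.** *Let $0<\theta\le1$ and $0<\delta\le1/2$, and prescribe any parameters $\theta_k\in[\theta,1]$. For arbitrarily large $N$, there is an $N\times N$ system with $\|H-I\|\le\delta$ on which the undithered method needs $T\ge\theta\delta^2N/4$ iterations for $\varepsilon=1/3$.*

For fixed $\beta$ and $\delta=(\gamma\beta/14)^{1/\gamma}$, Theorem 3.1(i) solves the same system in $O(N^\gamma\log N)$ expected iterations.

*Proof.* Let $s=\lceil1/(\theta\delta^2)\rceil$, $Q\ge2$ and $N=Q(s+1)+1$. Divide the indices into single indices $h_0,\dots,h_Q$ and sets $S_0,\dots,S_{Q-1}$ of size $s$. Let $H$ be symmetric with unit diagonal. Its only other nonzero entries are $-d_k/\sqrt s$, between $h_k$ and each index of $S_{k-1}$. Then $\|H-I\|=\max_k|d_k|$. We take $A=H^{1/2}$.

Fix $1\ge\ell_0>\dots>\ell_{Q-1}\ge0.9$. The initial residual equals $\ell_k$ on $S_k$, equals $p_0$ at $h_0$, and vanishes elsewhere. We choose $p_0,d_1,\dots,d_{Q-1}$ successively so that $U_k=S_k\cup\{h_k\}$, and we put $d_Q=0$.

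On this set $H$ is the identity, so $\alpha_k=1$ and the step annihilates the selected entries. Let $p_k$ be the entry at $h_k$ before step $k$. The step creates the entry $p_{k+1}=d_{k+1}\sqrt s\,\ell_k$ at $h_{k+1}$ and, for $k\ge1$, the entries $d_kp_k/\sqrt s$ on $S_{k-1}$.

Suppose that before step $k$, all entries other than $p_k$ have modulus at most $\ell_k$. They do not depend on $d_k$. The threshold (2.2) is at most $\ell_k^2$ when $p_k=\ell_k$, and at least $\ell_k^2$ when $p_k=\ell_k/\sqrt{\theta_k}$. Choose $p_k$ between these values so that $\hat t_k=\ell_k^2$. For $k\ge1$ this requires
$$d_k=\frac{p_k}{\sqrt s\,\ell_{k-1}}\le\delta,\qquad\text{and then}\qquad\frac{d_kp_k}{\sqrt s}\le\delta^2\le\frac14.$$
The entries left on $S_{k-1}$ stay below all later thresholds, and the induction continues.

For $k\le Q/2$ we have $\|r^{(k)}\|^2\ge0.405\,sQ$, whereas $\|r^{(0)}\|^2\le sQ+1/\theta\le1.125\,sQ$. The condition number of $H$ is at most 3. Hence $\mathcal E_k/\mathcal E_0\ge0.12>1/9$, and $T>Q/2\ge\theta\delta^2N/4$. ∎

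**Remark 3.7.** Theorem 3.1 and Corollary 3.5 also hold for exact block projections, as in GBK. A projection reduces the error at least as much as the line search. In (3.2), the vector $(I-\alpha_kH)\eta_k$ is replaced by a vector whose restriction to $S$ has norm at most $\delta\|\eta_k\|/(1-\delta)$. The rest of the proof is unchanged.

## 4. The optimal relaxation parameter

In this section $A$ has independent $N(0,1)$ entries and rows $a_j^T$. We let $m\to\infty$ with
$$\frac{\log(m/n)}{\log m}\to\rho\in(0,1).$$
Unless stated otherwise, RGDR is undithered, $b=Ax^*$, and $x^*-x^{(0)}\ne0$ is independent of $A$. The symbols $o(\cdot)$ and $O(\cdot)$ are understood in probability.

### 4.1. The exact convergence law

**Theorem 4.1.** *Fix $\theta\in(0,1)$, and suppose that $\theta^J<\rho<\theta^{J-1}$ for an integer $J\ge1$. Let $p\in\{0,\dots,J-1\}$ be the remainder of $k$ modulo $J$. Then*
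$$|U_k|=m^{1-\theta^{p+1}+o(1)},\qquad
\frac{\mathcal E_{k+1}}{\mathcal E_k}=\begin{cases}1-o(1),&p<J-1,\\ m^{-(\rho-\theta^J)+o(1)},&p=J-1.\end{cases}$$
*These statements hold for all $k<J$. If $\theta^J>1/3$, they hold for every fixed $k$.*

Only the values $\theta=\rho^{1/j}$ are excluded. Each cycle of $J$ steps begins with $J-1$ steps that remove the largest residuals and barely change the error. The last step reduces the error by a power of $m$ and restores the Gaussian tail of the residual.

Put $L=2\log m$. Write $X\prec Y$, or $X=O_\prec(Y)$, if for every $a>0$ we have $|X|\le m^aY$ with probability tending to one. Write $X\ll Y$ if $X\prec m^{-a}Y$ for some $a>0$. All estimates are simultaneous in the row indices. Standard Gaussian bounds [17] give
$$\|a_j\|^2=n+O_\prec(\sqrt n),\qquad a_i^Ta_j\prec\sqrt n\quad(i\ne j),\qquad\|A\|^2=O(m). \tag{4.1}$$
Let $u_k$ be the unit vector along $x^*-x^{(k)}$, and put $z_{k,j}=a_j^Tu_k$. The selection rule becomes
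$$U_k=\{j:z_{k,j}^2\ge\tau_k\|a_j\|^2/n\},\qquad\tau_k=(\theta+o(1))\max_jz_{k,j}^2+O(1). \tag{4.2}$$

**Exposing the matrix.** Let $O_k=\bigcup_{l<k}U_l$. At time $k$ we know the following:

- all row norms, and the complete rows indexed by $O_k$;
- orthonormal vectors $q_0=u_0,q_1,\dots,q_k$ whose span contains $u_0,\dots,u_k$;
- the projection $P_ka_j$ of every row onto this span.

These data determine $U_k$. Given the data, the vectors $a_j^\perp=(I-P_k)a_j$, $j\notin O_k$, are independent and uniform on spheres in the orthogonal complement. To reach time $k+1$, first reveal $a_j^\perp$ for $j\in U_k\setminus O_k$. This determines $u_{k+1}$ and a choice of $q_{k+1}$. Then reveal $a_j^Tq_{k+1}$ for the remaining rows. By rotation invariance, the description of the conditional law persists.

We may therefore realize the process together with independent standard Gaussian vectors $g_j=(g_{j,0},\dots,g_{j,n-1})$ such that
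$$\|a_j\|=\|g_j\|,\qquad a_j^Tq_l=g_{j,l}\quad(l\le k,\ j\notin O_k). \tag{4.3}$$
When a row is first selected, the direction of $a_j^\perp$ is drawn independently of all the $g_j$. We include $g_{j,l}$, for all $j$ and all $l\le k$, in the data known at time $k$.

Fix an integer $d$ larger than the number of steps considered. Let $\hat g_j\in\mathbb R^d$ consist of the first $d$ entries of $g_j$, and identify the $q_l$ with the coordinate vectors of $\mathbb R^d$. A chi-square tail bound gives
$$\max_j\|\hat g_j\|^2\le(1+o(1))L. \tag{4.4}$$

**Lemma 4.2.** *For a unit vector $u\in\mathbb R^d$ and $0\le t\le L$, let*
$$G(u,t)=\{j:(\hat g_j^Tu)^2\ge t\|g_j\|^2/n\},\qquad \bar s(t)=\mathbb E|G(u,t)|.$$
*If $t=(a+o(1))L$, then $\bar s(t)=m^{1-a+o(1)}$. Simultaneously in $u$ and $t$,*
$$|G(u,t)|=\bar s(t)+O_\prec\big(\sqrt{\bar s(t)}\big),\qquad\sum_{j\in G(u,t)}\hat g_j\hat g_j^T=c_1(t)I+c_2(t)uu^T+O_\prec\big(\sqrt{\bar s(t)}\big),$$
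*where $c_1(t),c_2(t)\prec\bar s(t)$.*

*Proof.* The size of $\bar s(t)$ follows from the Gaussian tail and the concentration of $\|g_j\|$. Rotation invariance gives the form of the expected matrix.

For fixed $(u,t)$, truncate at $\|\hat g_j\|\le\log m$ and apply Bernstein's inequality. The stated error bounds then fail with probability smaller than any power of $1/m$. Take a union bound over an $m^{-3}$-net of the pairs $(u,\sqrt t)$, which has polynomial size.

Passing to the nearest net point affects only those points $\sqrt n\,\hat g_j/\|g_j\|$ that lie in two slabs of width $O(m^{-2})$. These points have bounded one-dimensional densities. The same union bound therefore shows that each such slab contains $O_\prec(1)$ of them. ∎

*Proof of Theorem 4.1.* Consider a cycle starting at a multiple $k_0$ of $J$. Put $O=O_{k_0}$ and $u=u_{k_0}$. We prove the following statements by induction, together with the theorem.

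(A) $\max_j(a_j^Tu)^2\le(1+o(1))L$.

(B) For each fixed $a\in(0,1)$, the number of $j\in O$ with $\max\{(a_j^Tu)^2,(\hat g_j^Tu)^2\}\ge aL$ is $O_\prec(m^{1-\theta^J-a})$.

(C) At each step $k=k_0+p$ of the cycle, $\max_j\|P_ka_j\|\ll\sqrt n$.

(D) At each such step, $\|u_k-u\|=o(1)$. Moreover, $z_{k,j}=o(\sqrt L)$ if $j$ has already been selected in this cycle, and $z_{k,j}=a_j^Tu+o(\sqrt L)$ otherwise.

At $k=0$ the set $O$ is empty, and these statements follow from (4.3) and (4.4). Assume them through step $k=k_0+p$, and put $s=m^{1-\theta^{p+1}}$.

*Step 1: the threshold and the block.* We claim that
$$\max_jz_{k,j}^2=(\theta^p+o(1))L,\qquad\tau_k=(\theta^{p+1}+o(1))L. \tag{4.5}$$
For $p=0$, the upper bound on the maximum is (A). For $p\ge1$, it follows from (D), because rows not yet selected in the cycle were below the threshold $\tau_{k-1}$.

For the lower bound, fix $0<a<a'<\theta^p$. By Lemma 4.2, the set $G(u,aL)\setminus G(u,a'L)$ has $m^{1-a+o(1)}$ elements. By (B), one of them lies outside $O$. By (4.3) and (D), this row was below all earlier thresholds of the cycle, and it has $z_{k,j}^2\ge(a-o(1))L$. Letting $a\uparrow\theta^p$ and using (4.2) proves (4.5).

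Put $G_k=G(u_k,\tau_k)$, and interpret $G_{k-1}$ as empty when $p=0$. By (4.4), (4.5) and (D), these sets increase during the cycle. By (D), no row is selected twice in the cycle. Thus
$$U_k\setminus O_k=U_k\setminus O=(G_k\setminus G_{k-1})\setminus O.$$
Furthermore,
$$|U_k\cap O|+|G_k\cap O|\ll\sqrt s. \tag{4.6}$$
In the first cycle this is trivial. In later cycles, (B) and (D) bound the left side by $O_\prec(sm^{-\theta^J})$, and $\sqrt s\,m^{-\theta^J}\le m^{(1-3\theta^J)/2}$. This is the only use of the assumption $\theta^J>1/3$.

Write $z_j=z_{k,j}$ and $E=\sum_{j\in U_k}z_j^2$. Lemma 4.2 now shows that $|U_k|$ and $E$ are both $s\,m^{o(1)}$.

*Step 2: the search direction.* Write
$$v=\sum_{j\in U_k}z_ja_j=Eu_k+y,\qquad y\perp u_k.$$
Split $v=v_1+v_2+w$, where
$$v_1=\sum_{j\in U_k\setminus O}z_jP_ka_j,\qquad v_2=\sum_{j\in U_k\cap O}z_ja_j,\qquad w=\sum_{j\in U_k\setminus O}z_ja_j^\perp.$$

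Apply Lemma 4.2 to $G_k$ and $G_{k-1}$, and use (4.3), (4.4) and (4.6). This gives
$$v_1=\sigma u_k+\sigma'u_{k-1}+f,\qquad f=P_kf,\qquad\|f\|\prec\sqrt s.$$
The term $\sigma'u_{k-1}$ is absent when $p=0$. Otherwise $\sigma'\prec m^{1-\theta^p}\ll\min\{n,s\}$, since $\theta^p>\rho$. By (C), $a_i^Tf\ll\sqrt{ns}$ for all $i$.

By (4.1) and (4.6),
$$a_i^Tv_2-z_i\|a_i\|^2\mathbf 1_{\{i\in U_k\cap O\}}\ll\sqrt{ns},\qquad\|v_2\|\ll\sqrt{ns},\qquad u_k^Tv_2\ll\sqrt s.$$

Given the data at time $k$, the vector $w$ is a sum of independent spherically distributed vectors. Its squared norm has mean $(1+o(1))nE$ and variance $O(nE^2)$. Hence $\|w\|^2=(1+o(1))nE$. Put
$$\zeta_i=\sum_{j\in U_k\setminus O,\ j\ne i}z_j\,a_i^Ta_j^\perp.$$
A uniform unit vector $X\in\mathbb R^D$ satisfies $\mathbb Ee^{\lambda X_1}\le e^{\lambda^2/(2D)}$. Conditioning also on $a_i$, we find that for fixed $a>0$,
$$\mathbb P\big(\zeta_i^2\ge aLnE\mid\text{data at time }k\big)\le m^{-a+o(1)}. \tag{4.7}$$

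Since $y-w=(I-u_ku_k^T)(\sigma'u_{k-1}+f+v_2)$, these estimates give
$$\|y-w\|\ll\sqrt{ns},\qquad\|y\|^2=(1+o(1))nE, \tag{4.8}$$
$$a_i^Ty=(1+o(1))\,nz_i\mathbf 1_{\{i\in U_k\}}+\zeta_i+\epsilon_i,\qquad\epsilon_i\ll\sqrt{ns}. \tag{4.9}$$

*Step 3: the update.* RGDR removes from the error its component along $v$. Therefore
$$\frac{\mathcal E_{k+1}}{\mathcal E_k}=\frac{\|y\|^2}{E^2+\|y\|^2}=\frac1{1+(1+o(1))E/n},\qquad
u_{k+1}=\sqrt{\frac{\mathcal E_{k+1}}{\mathcal E_k}}\Big(u_k-\frac E{\|y\|^2}\,y\Big). \tag{4.10}$$
We have $s\ll n$ for $p<J-1$, and $n\ll s$ for $p=J-1$. Hence (4.10) gives the asserted error ratios.

The vector $q_{k+1}$ is parallel to $y-P_ky$, and $\|P_ky\|\le\|y-w\|$. By (4.7)–(4.9),
$$a_i^Tq_{k+1}\prec\sqrt{n/s}+1+\|P_ka_i\|\ll\sqrt n.$$
This proves (C) at time $k+1$.

If $p<J-1$, then (4.9) and (4.10) give $\|u_{k+1}-u_k\|=o(1)$ and
$$z_{k+1,i}=z_i\mathbf 1_{\{i\notin U_k\}}+o(\sqrt L).$$
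This proves (D) at time $k+1$.

If $p=J-1$, they give instead
$$a_i^Tu_{k+1}=-(1+o(1))\frac{\zeta_i}{\sqrt{nE}}+o(1),\qquad|\hat g_i^Tu_{k+1}|=|g_{i,k+1}|+o(\sqrt L).$$
A union bound in (4.7), with any $a>1$, proves (A) for the next cycle. Given the data at time $k$, the variable $g_{i,k+1}$ is a coordinate of a spherically distributed vector. So $g_{i,k+1}^2\ge aL$ also has conditional probability at most $m^{-a+o(1)}$. The set $O_{k+1}$ is known at time $k$ and has $O_\prec(m^{1-\theta^J})$ elements. Markov's inequality proves (B) for the next cycle. Statement (D) is trivial at the start of a cycle, so the induction is complete. ∎

### 4.2. The choice of the parameter

Let $\mathcal R=\sum_{k<T}|U_k|$ be the total number of rows used. With $AA^T$ available, the operation count of [18] has order $m\mathcal R$. An implementation also pays an overhead per iteration. A parameter that nearly minimizes both $T$ and $\mathcal R$ is therefore nearly optimal whatever the relative size of these costs. Define
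$$\theta^*=\frac{2\log(m/n)+\log\log m}{2\log m-\log\log m}.$$

**Theorem 4.3.** *The following statements hold with probability tending to one. In* (i)–(iii), *$\varepsilon\in(0,1/2]$ is fixed.*

(i) *Every method that corrects $x^{(0)}$ by a linear combination of rows needs at least $cn/\log m$ rows.*

(ii) *Let $h\to\infty$ arbitrarily slowly, with $h=o(\log m)$. RGDR with $\theta=\theta^*-h/\log m$ has $T=1$ and $\mathcal R=O(e^hn/\log m)$.*

(iii) *RGDR with a fixed $\theta$ as in Theorem 4.1 has $T=J$ and $\mathcal R=n\,m^{\rho-\theta^J+o(1)}$.*

(iv) *Dithered RGDR with $\theta=1$ and $\beta=1/(4\log m)$ satisfies*
$$\mathbb ET\le m^{o(1)}\log(1/\varepsilon),\qquad\mathbb E\mathcal R\le n\,m^{o(1)}\log(1/\varepsilon),$$
*simultaneously for all $x^*$, $x^{(0)}$ and $\varepsilon\le1/2$.*

*Proof.* (i) By the proof of Corollary 3.5, every set $S$ of at most $cn/\log m$ rows has a Gram matrix bounded below by $(n/2)I$. The projection of $u_0$ onto their span therefore has squared norm at most
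$$\frac{2|S|}n\max_jz_{0,j}^2\le\frac{5|S|\log m}n.$$
Halving the error requires this quantity to be at least $3/4$.

(ii) The $z_{0,j}$ are independent standard normal variables, so $\max_jz_{0,j}^2=L-\log\log m+O(1)$. By (2.2) and (4.1), uniformly in $j$,
$$\tau_0\|a_j\|^2/n=2\log(m/n)+\log\log m-2h'+O(1),$$
where $h'=h(1-\log\log m/L)$. Gaussian tails and binomial concentration show that $|U_0|$ has order $e^{h'}n/\log m$. Hence $E/n\to\infty$. At the first step $y=w$ exactly, so (4.10) holds and $\mathcal E_1/\mathcal E_0\to0$.

(iii) This follows from the first cycle of Theorem 4.1.

(iv) Since $\kappa=1+o(1)$, the first bound is Corollary 3.5. For the second, let $\Phi(x)=\mathbb P(|Z|\ge x)$ with $Z$ standard normal. The sets $\{a:|a^Tu|\ge x\}$ have Vapnik–Chervonenkis dimension $O(n)$. The relative deviation inequalities [5, Theorem 5.1] give, simultaneously for all unit $u$ and all $x\ge0$,
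$$\tfrac12m\Phi(x)-Cn\log m\le\#\{j:|a_j^Tu|\ge x\}\le2m\Phi(x)+Cn\log m. \tag{4.11}$$

Define $x_0$ by $m\Phi(x_0)=4Cn\log m$. Then $x_0^2\le L$, and $\max_j|a_j^Tu|\ge x_0$ for every $u$. Each selected row therefore has $z_{k,j}^2\ge\chi x_0^2$, where
$$\chi=e^{-\beta\xi_k}\,\frac{\min_j\|a_j\|^2}{\max_j\|a_j\|^2}.$$
The function $xe^{x^2/2}\Phi(x)$ is increasing, and $1-\chi\le\log(1/\chi)$. Hence
$$\Phi(\sqrt\chi\,x_0)\le\chi^{-1/2-\log m}\Phi(x_0).$$
By (4.1) and the choice of $\beta$, the factor $\chi^{-1/2-\log m}$ has bounded expectation over $\xi_k$. Thus (4.11) gives $\mathbb E[|U_k|\mid\mathcal F_{k-1}]\le C'n\log m$. Since $\{k<T\}\in\mathcal F_{k-1}$, it follows that $\mathbb E\mathcal R\le C'n\log m\;\mathbb ET$. ∎

**Remark 4.4.** By (i) and (ii), a parameter just below $\theta^*$ attains the least possible number of iterations. It also attains the least possible number of rows, up to an arbitrarily slowly growing factor.

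By (iii), every fixed $\theta\in(0,1)$ outside the sequence $\rho^{1/j}$ wastes a power of $m$ in rows. The exponent $\rho-\theta^J$ is a sawtooth function of $\theta$. It tends to zero as $\theta\uparrow\rho$ and jumps to $\rho(1-\rho)$ just above $\rho$. Increasing $\theta$ can therefore increase the largest block by a power of $m$.

## 5. Comparison with experimental results

We report no new experiments, and the comparison in this section is heuristic. If the residual had a fresh Gaussian tail at every step, then (4.10) would predict
$$T\approx\frac{2\log(1/\varepsilon)}{\log\big(1+\frac mn\,\mathbb P(\chi_3^2\ge\theta M_m+1-\theta)\big)},$$
where $M_m$ is the expected maximum of $m$ independent $\chi_1^2$ variables. For $m=10000$, $n=300$ and $\varepsilon=10^{-4}$, we have $M_m\approx16.2$, which gives the following counts.

| $\theta$ | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
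| Predicted iterations | 11 | 24 | 72 | 271 |
| Iterations reported in [18] | 12 | 23 | 54 | 182 |

Here $\theta^*\approx0.57$. The agreement is close for $\theta<\theta^*$, where the asymptotic cycle has length one. Above $\theta^*$ the tail is not restored at every step, and the prediction is too large. The best CPU time reported for this size occurs at $\theta=0.7$. Our asymptotic results do not resolve the constant factors that decide such a comparison.

## 6. Conclusions

Greedy threshold rules find large blocks without being told a block size. After a small random perturbation of the threshold, they gain almost the full restricted isometry order over the single-row rate. Theorem 3.6 shows that the perturbation cannot be dropped from this statement. On tall Gaussian systems, the unperturbed RGDR method follows an explicit cyclic law, and its optimal relaxation parameter is asymptotic to $\log(m/n)/\log m$.

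The constants in Theorem 3.1 are large, and we do not know whether $\Lambda$ can be replaced by a power of $\beta^{-1}\log N$. Beyond the first cycle, Theorem 4.1 is proved only for $\theta^J>1/3$. The typical behavior of the unperturbed methods when $m$ is proportional to $n$, and the optimal parameter for RGDC, remain open.
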